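\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat\theta}
\newcommand{\one}{\mathbf{1}}

\title{Dimension-Free Safe Screening for Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that Safe Screening can shrink a noisy $n\times m$ Unbalanced Optimal Transport (UOT) problem to linear size in polylogarithmically many iterations. For the KL and $\ell_2$ penalties, we construct a safe box whose radius depends only logarithmically on the dimension. Inside it, an accelerated method removes every entry of reduced cost above $\delta$ in $\Ot(1/\delta)$ iterations, each as cheap as a Sinkhorn step. This rate needs no noise, and for the KL penalty it is optimal among local methods up to logarithms. If arbitrary bounded costs carry Gaussian noise of size $\sigma$, then $\Ot(1/\sigma)$ iterations leave at most $(1+o(1))(n+m)$ entries in expectation. The same method then finds the exact unregularized plan in $\Ot((n+m)^2/\sigma)$ operations with probability $0.99$. For the TV penalty and for balanced transport, a sequential rule solves the noisy problem exactly in $\Ot(1/\sigma)$ passes over the cost matrix.
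\end{abstract}

\section{INTRODUCTION}

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. {\it Unbalanced optimal transport} (UOT) replaces the marginal constraints by penalties, so that the two masses may differ \cite{Chizat,Chapel}. With $n$ sources and $m$ targets, both problems have $nm$ variables, and both have an optimal plan with fewer than $N=n+m$ nonzero entries.

The difficulty is to locate these entries. Sinkhorn-type methods reach a fixed accuracy in few parallel iterations \cite{Cuturi,AWR,Pham}, but they return dense approximate plans. Flow algorithms reach high accuracy in almost-linear or near-linear sequential time \cite{CKL,Wice}, through long chains of small updates. When the matrix cannot be stored, the bounds on the number of passes are polynomial: $N^{3/4+o(1)}$ for exact bipartite matching in near-linear memory \cite{AJJST}, and $\Ot(\sqrt N)$ for flows in $\Ot(N^{3/2})$ memory \cite{BSW}.

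Practical solvers therefore prune. They truncate the kernel or price a small pool of candidate entries \cite{Schmitzer16,Schmitzer19,Keck}, with no general bound on how soon the right entries are found. The sparsity guarantee for Sinkhorn iterates in \cite{Tang} depends on the objective gap between vertices of the transport polytope. The rule of \cite{Alaya} screens an approximation of the entropic problem, and the support bound of \cite{Auricchio} discards costs above a threshold set by the slopes of the penalty.

Su, Fang and Kasai \cite{SFK} brought {\it Safe Screening} \cite{Ghaoui,Ndiaye} to UOT. Their tests certify that an entry is zero in the exact solution, and they suggest that sparsity might be worth a speed-up of order $n+m$. They do not bound the number of surviving entries, they report that their box for the KL penalty is loose, and their tests do not cover the TV penalty. There is also a dimensional obstacle. For $N$ equal masses of total one, their ellipse has half-axes of order at least $\sqrt{N\cdot\mathrm{Gap}}$. Even if the duality gap decays like $1/k^2$, the ellipse needs about $\sqrt N/\delta$ iterations to reach width $\delta$.

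This paper removes the factor $\sqrt N$ and proves the suggested speed-up in the sense of smoothed analysis \cite{ST}. {\bf Table~\ref{tab}} gives an overview. The contributions are the following.
\begin{itemize}
\item In {\bf Section~\ref{sec:box}} we construct a safe box from the output of any solver. For the KL penalty, the ratio of total mass to node mass enters its radius only through a logarithm.
\item In {\bf Section~\ref{sec:alg}} we use the box to accelerate the solver. An entry of reduced cost $\hat s\le1$ is deleted after $\Ot(1/\hat s)$ iterations, however degenerate the rest of the problem is.
\item In {\bf Section~\ref{sec:ratio}} we prove the main result, {\bf Theorem~\ref{thm:main}}. Under Gaussian noise of inverse polylogarithmic size, on the costs or on the data points, polylogarithmically many iterations leave about $N$ entries. Continuing the iteration gives the exact plan in $\Ot(N^2)$ operations.
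\item For the TV penalty and balanced OT, we show that polylogarithmically many sparse subproblems give the exact plan under such noise on the costs ({\bf Theorem~\ref{thm:ot}}). We also show that local iterations alone cannot screen balanced OT this quickly.
\end{itemize}
To our knowledge, these are the first polylogarithmic bounds on the number of rounds needed to reduce exact transport to near-linear size when the unperturbed costs are arbitrary.

\begin{table}[t]
\centering
\caption{Guarantees proved here. Rows 2 and 4 hold in expectation, row 3 with probability $0.99$, and row 6 with high probability. In row 6, each round includes one sparse flow problem.}
\label{tab}
\small
\begin{tabular}{lllll}
\toprule
Costs & Penalty & Entries kept & Rounds & Operations\\
\midrule
Arbitrary & KL, $\ell_2$ & reduced cost $\le\delta$ & $\Ot(1/\delta)$ & Eq.~(\ref{eq:work})\\
Gaussian noise $\sigma$ & KL, $\ell_2$ & $(1+o(1))N$ & $\Ot(1/\sigma)$ & $\Ot(nm/\sigma)$\\
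Gaussian noise $\sigma$ & KL, $\ell_2$ & exact support & $\Ot(N/\sigma)$ & $\Ot(N^2/\sigma)$\\
Densities $\le\phi$ & KL, $\ell_2$ & $2N$ & $\Ot(\phi nm/N)$ & $\Ot(\phi nm)$\\
Grid in $\R^d$, $d\ge2$, no noise & KL, $\ell_2$ & $O(N)$ & $\Ot(N^{2/d})$ & $\Ot(N^2)$\\
Gaussian noise $\sigma$ & TV, OT & $\Ot(N)$ & $\Ot(1/\sigma)$ & $\Ot(N^2/\sigma)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

We call the $n\ge2$ rows and $m\ge2$ columns {\it nodes}. An {\it entry} $p=(u,v)$ joins a row to a column. A {\it plan} is a vector $t\in\R_+^{nm}$, and $Xt\in\R^N$ lists its row and column sums. For a vector $\mu$ and a set $U$ of nodes, $\mu(U)=\sum_{v\in U}\mu_v$. We write $\|z\|_w^2=\sum_vw_vz_v^2$. Arithmetic operations, comparisons, $\exp$ and $\log$ have unit cost.

\subsection{Optimal Transport and Unbalanced Optimal Transport}

Let $y\in\R_+^N$ collect the source and target masses. Absorbing the regularization weight into the costs $c_p\in\R\cup\{+\infty\}$, the problem is
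\begin{equation}\label{eq:primal}
\min_{t\ge0}\ c^Tt+\sum_vh_v\big((Xt)_v\big).
\end{equation}
The KL penalty is $h_v(x)=x\log(x/y_v)-x+y_v$, with $y_v>0$. The $\ell_2$ penalty is $\frac12(x-y_v)^2$ and the TV penalty is $|x-y_v|$. Balanced OT imposes $x=y_v$.

For KL and $\ell_2$ we assume $y\le\one$. This is obtained by rescaling $y$ in the first case, and $(y,c)$ in the second. Let $R\ge0$ be such that all costs are at least $-R$ and every node has an entry of cost at most $R$. For a target resolution $\delta\in(0,1]$, put
\[
L=3+R+\log(N/\delta)\quad(\ell_2),\qquad L=3+R+\log\frac{N}{\delta\min_vy_v}\quad(\mathrm{KL}).
\]
Any larger value of $L$ may be used. The notation $\Ot$ hides powers of $L$. For TV and OT it hides powers of $\log(N/\sigma)$.

\subsection{Duality and Reduced Costs}

With $f_v(x)=h_v^*(-x)$, the dual of Eq.~(\ref{eq:primal}) is
\[
\max_\theta\ D(\theta)=-\sum_vf_v(\theta_v)\quad\text{subject to}\quad s_p(\theta):=c_p-\theta_u-\theta_v\ge0\quad\text{for all }p=(u,v).
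\]
Every optimal plan vanishes wherever an optimal $\theta$ has positive slack $s_p$.

For KL we have $-f_v'(x)=y_ve^{-x}$, and for $\ell_2$ we have $-f_v'(x)=y_v-x$. Both functions are strictly decreasing, so the dual optimum $\hth$ is unique. A plan $t$ and a vector $\theta$ are both optimal if and only if
\begin{equation}\label{eq:kkt}
(Xt)_v=-f_v'(\theta_v),\qquad s_p(\theta)\ge0,\qquad t_ps_p(\theta)=0\qquad\text{for all }v,p.
\end{equation}
We call $\hat s_p=s_p(\hth)$ the {\it reduced cost} of $p$, and we call $p$ {\it tight} if $\hat s_p=0$. A set $E$ of entries is {\it safe} if it contains every tight entry. By Eq.~(\ref{eq:kkt}), restricting the problem to a safe set changes neither $\hth$ nor the optimal plans.

Let $S$ be the set of entries that are positive in every optimal plan. Cancelling cycles gives an optimal plan supported on a forest. Hence $S$ is a forest and $|S|\le N-1$.

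\section{UOT SAFE SCREENING}

Gap-based tests \cite{Ndiaye,SFK} control a weighted sum of squared dual errors, and must allow all of it to fall on one node. In a transport problem, however, a large error at one node forces errors on a rapidly growing set of other nodes. This section turns that observation into a safe box and then into an algorithm. Sections~\ref{sec:box} and~\ref{sec:alg} concern the KL and $\ell_2$ penalties. All proofs are in the appendix.

\subsection{Safe Region Construction}\label{sec:box}

\begin{definition}[Pointwise Gap]
Let $t$ be a plan, with positive marginals in the KL case. Define $\theta(t)$ by the first equation in Eq.~(\ref{eq:kkt}). The plan has {\rm pointwise gap} at most $\eps$ if $s_p(\theta(t))\ge-\eps$ for all $p$, and $s_p(\theta(t))\le\eps$ whenever $t_p>0$.
\end{definition}

\begin{thm}[Safe Box]\label{thm:box}
Let $t$ have pointwise gap at most $\eps>0$. Put $\mu=Xt$ and $M=\sum_v\mu_v$.
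\begin{enumerate}
\item[(a)] For the KL penalty, every node $v$ satisfies
\[
|\theta_v(t)-\hth_v|\le\sqrt{2\eps\log(M/\mu_v)}+3\eps.
\]
\item[(b)] For the $\ell_2$ penalty, let $B\ge\|\mu\|_\infty$ and $0<r\le B$. If $\eps\le r^2/\big(24B\log(2NB/r)\big)$, then $\|\theta(t)-\hth\|_\infty\le r$.
\end{enumerate}
\end{thm}

The box is computed in one pass over the entries. An entry can be deleted when its slack exceeds the sum of the radii of its two nodes. If the duality gap is of order $\eps M$, the ellipse of \cite{SFK} has half-axes of order at least $\sqrt{\eps M/\mu_v}$. Part (a) replaces $M/\mu_v$ by its logarithm. The proof adapts a level-set argument used for locally balanced graph orientations and local densities \cite{SW,CHR}.

\subsection{Optimization Algorithm and Computational Cost Analysis}\label{sec:alg}

\paragraph{Entropic Centers.} For a safe set $E$, let $\theta^\eps$ minimize
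\[
G(\theta)=\sum_vf_v(\theta_v)+\eps\sum_{p\in E}e^{-s_p(\theta)/\eps}.
\]
An {\it iteration} is one evaluation of $\nabla G$ or one Sinkhorn step. It takes $O(|E|+N)$ operations and logarithmic parallel depth. Below, $C$ is a sufficiently large absolute constant.

\begin{lem}[Entropic Bias]\label{lem:bias}
Let $r\ge\delta/20$, with $r\le1$ for KL and $r\le L$ for $\ell_2$. If $\eps=r^2/(CL^3)$, then $\|\theta^\eps-\hth\|_\infty\le r/4$. For KL, $O(L^4/r^2)$ Sinkhorn steps from zero give a point within $r$ of $\hth$ in every coordinate.
\end{lem}

Thus the unmodified Sinkhorn algorithm already screens at the rate $\Ot(1/\delta^2)$. The operation counts in Section~\ref{sec:ratio} need the rate $\Ot(1/\delta)$. The obstacle to acceleration is that $G$ has no useful global smoothness constant. A safe box overcomes this by limiting the size of every step.

\paragraph{Halving the Box.} Suppose that $\|o-\hth\|_\infty\le r$. Let $Q=\{z:\|z-o\|_\infty\le2r\}$, and let $\Pi_Q$ denote coordinatewise clipping to $Q$. Set
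\[
\eps=\frac{r^2}{CL^3},\qquad\tau=\frac{\eps}{96r},\qquad\nu=\frac r{3L},\qquad K=\Big\lceil\frac2\tau+\frac2\nu\Big\rceil.
\]
Take $w_v=y_ve^{-o_v-10r}$ for KL and $w_v=1$ for $\ell_2$. An {\it epoch} starts from a point $\theta^0$, sets $z^0=\Pi_Q(\theta^0)$, and computes
\begin{equation}\label{eq:step}
\begin{aligned}
x^k&=(1-\tau)\theta^k+\tau z^k,\\
z^{k+1}&=\Pi_Q\big(z^k-\nu\nabla G(x^k)/w\big),\\
\theta^{k+1}&=x^k+2\tau(z^{k+1}-z^k),
\end{aligned}
\end{equation}
with coordinatewise division. It returns the average of $\theta^0,\dots,\theta^{K-1}$. The procedure $\operatorname{Shrink}(o,r,E)$ runs $\lceil CL\rceil$ consecutive epochs, starting from $o-r\one$. The scheme is a form of linear coupling \cite{AO}. Paying for large gradients with an $\ell_\infty$ bound on the domain is an idea from \cite{AOpack,ALOW}.

\begin{lem}[Halving]\label{lem:half}
Let $r>\delta/4$, with $r\le1/20$ for KL and $r\le L$ for $\ell_2$. If $E$ is safe and $\|o-\hth\|_\infty\le r$, then $\operatorname{Shrink}(o,r,E)$ uses $O(L^4/r)$ iterations and returns $o'$ with $\|o'-\hth\|_\infty\le r/2$.
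\end{lem}

\paragraph{Safe Screening Algorithm.} {\bf Algorithm~\ref{alg}} alternates deletion and halving. It detects the exact solution by the following {\it forest test}. If $E$ is a forest, impose $s_p(\theta)=0$ on $E$. This leaves one free shift on each tree. Fix that shift, in closed form, by equating the sums of $-f_v'(\theta_v)$ over the rows and over the columns of the tree. Then solve $(Xt)_v=-f_v'(\theta_v)$ on $E$ by removing leaves. The test succeeds if $t\ge0$, in which case $t$ is optimal by Eq.~(\ref{eq:kkt}).

\begin{algorithm}[t]
\caption{UOT with Box Screening}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $c$, $y$ and $\delta\in(0,1]$. Let $E$ be the set of entries of finite cost.
\STATE For $\ell_2$, set $r=L$ and $o=0$. For KL, set $r=1/20$ and compute $o$ by Lemma~\ref{lem:bias}.
\LOOP
\STATE Delete from $E$ every $p$ with $s_p(o)>2r$.
\STATE If the forest test succeeds, return $E$ and the optimal plan.
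\STATE If $r\le\delta/4$, return $E$.
\STATE Set $o\leftarrow\operatorname{Shrink}(o,r,E)$ and $r\leftarrow r/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}[Screening Rate]\label{thm:rate}
On every input, Algorithm~\ref{alg} keeps $E$ safe. It uses $O(L^4/\delta)$ iterations and
\begin{equation}\label{eq:work}
O\Big(L^4\Big(nm+\frac N\delta+\sum_p\frac1{\max\{\hat s_p,\delta\}}\Big)\Big)
\end{equation}
operations. It returns either a forest with an optimal plan on it, or a set $E\subseteq\{p:\hat s_p\le\delta\}$. If $\hat s_p>\delta$ for all $p\notin S$, it returns the optimal plan.
\end{thm}

\subsection{Sequential Screening without Strong Concavity}

For TV and balanced OT the dual objective is linear, and Theorem~\ref{thm:box} does not apply. We use a sequential rule instead, similar in form to the strong rules for the Lasso \cite{Tibshirani}. Start from a feasible $\theta^0$ with $D(\theta^0)$ finite, and repeat
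\begin{equation}\label{eq:seq}
\begin{aligned}
E_k&=\{p:s_p(\theta^k)\le2\delta\},\\
\theta^{k+1}&\in\arg\max\{D(\theta):\ \|\theta-\theta^k\|_\infty\le\delta,\ s_p(\theta)\ge0\text{ for }p\in E_k\}.
\end{aligned}
\end{equation}
Each round makes one pass over the costs and calls any exact solver on $E_k$.

\begin{lem}[Sequential Rule]\label{lem:seq}
For any closed convex functions $f_v$, the point $\theta^k$ maximizes $D$ among all feasible $\theta$ with $\|\theta-\theta^0\|_\infty\le k\delta$. In particular, $\theta^k$ is a dual optimum as soon as this box contains one.
\end{lem}

This is a continuous version of the known iteration bound for steepest descent on L$^\natural$-convex functions \cite{KS}. Our contribution is the bound on the sets $E_k$ in Theorem~\ref{thm:ot}.

\section{SCREENING RATIO AND SPEED-UP}\label{sec:ratio}

Some assumption on the costs is needed, since all entries can be tight at once. We consider four models. In each, the masses are arbitrary and fixed in advance.
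\begin{itemize}
\item[(G)] {\it Noisy costs.} $c_p=\bar c_p+\sigma g_p$, where $\bar c_p\in[0,1]$ is arbitrary, $0<\sigma\le1$, and the $g_p$ are independent standard Gaussians.
\item[(P)] {\it Noisy points, in any dimension.} $c_{uv}=1-\langle\xi_u,\zeta_v\rangle$. The $\zeta_v$ are fixed unit vectors with pairwise inner products at most $1-\gamma$, where $0<\gamma\le1$. The $\xi_u\sim\mathcal N(\bar\xi_u,\sigma_0^2I)$ are independent, with $\|\bar\xi_u\|_2\le1$ and $0<\sigma_0\le1$. Here we put $\sigma=\gamma\sigma_0$.
\item[(B)] {\it Bounded densities.} The $c_p\in[0,1]$ are independent, with arbitrary densities bounded by $\phi$.
\item[(Q)] {\it Quadratic cost, without noise.} $n=m$ and $c_{uv}=\|\xi_u-\zeta_v\|_2^2$ for points in $[0,1]^d$, where $d\ge2$ is fixed. Every cube of side $n^{-1/d}$ contains at most $J$ points. Pixel grids have $J=O(1)$.
\end{itemize}

\paragraph{Number of Survivors.} Let $Z(x)$ count the entries $p\notin S$ with $\hat s_p\le x$, and let $\chi=1+\sqrt{2\log(nm)}$.

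\begin{thm}[Few Entries Are Nearly Tight]\label{thm:count}
For the KL and $\ell_2$ penalties,
\[
\begin{array}{lll}
\Ex Z(x)\le2\chi Nx/\sigma&\text{for }0<x\le\sigma/\chi&\text{in (G) and (P)},\\[2pt]
\Ex Z(x)\le\phi nmx&\text{for }x>0&\text{in (B)},\\[2pt]
Z(x)=O(J^2n^2x^{d/2})&\text{for }n^{-2/d}\le x\le1&\text{in (Q)}.
\end{array}
\]
\end{thm}

The second bound is an isolation argument in the manner of \cite{BV,Brunsch}. The third uses Minty's change of variables, as in \cite{CPT}. The first has $N$ in place of $nm$, which is what allows a resolution almost independent of the dimension.

\paragraph{Computational Speed-up.} Theorems~\ref{thm:rate} and~\ref{thm:count} give the main result.

\begin{thm}[Main Theorem]\label{thm:main}
Consider the KL or $\ell_2$ penalty, and let $0<\eta<1$. With a suitable $\delta$, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(a)] In (G) and (P), it returns a safe set of expected size at most $(1+\eta)N$ after $\Ot(1/(\eta\sigma))$ iterations.
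\item[(b)] In (G) and (P), with probability at least $1-\eta$, it returns the exact optimal plan after $\Ot(N/(\eta\sigma))$ iterations and $\Ot(N^2/(\eta\sigma))$ operations.
\item[(c)] In (B), it returns a safe set of expected size at most $2N$ after $\Ot(\phi nm)$ expected operations.
\item[(d)] In (Q), it returns a safe set of size $O(J^2n)$ after $\Ot(J^2n^2)$ operations.
\end{enumerate}
\end{thm}

In (G) and (P), $R\le2+\sqrt{2\log(2nm/\eta')}$ with probability at least $1-\eta'$. The hidden factors are therefore polylogarithmic with high probability. The iterations in (b) would cost $nm$ operations each without deletion. For $n=m$, screening thus saves a factor of order $n+m$ up to logarithms, as suggested in \cite{SFK}.

\paragraph{TV Penalty and Balanced Transport.} The iterates of Eq.~(\ref{eq:seq}) depend on the noise. We therefore bound the number of nearly tight entries at all feasible points at once.

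\begin{thm}[Exact Transport in Few Passes]\label{thm:ot}
In model (G), let $\delta=\sigma/(8\chi)$.
\begin{enumerate}
\item[(a)] Fix $H\ge1$. With probability at least $1-2^{-N}$, every feasible $\theta$ with $\|\theta\|_\infty\le H$ has at most $N\log_2(2H/\delta+2)+N+2$ entries with $s_p(\theta)\le2\delta$.
\item[(b)] With probability at least $1-2/N$, the following holds for all masses simultaneously. Rule~(\ref{eq:seq}) solves balanced OT and TV-penalized UOT exactly, whenever their value is finite, in $O(\sqrt{\log N}/\sigma+\log N)$ rounds. Each round keeps $O(N\log(2+\sigma^{-1}\log N))$ entries, and the total number of operations is $\Ot(N^2/\sigma)$.
\end{enumerate}
\end{thm}

\paragraph{Lower Bounds.} In a {\it local} procedure, each node initially knows its mass, its own costs, and the parameters $N$, $L$ and $\delta$. In each round, nodes exchange arbitrary messages along entries of finite cost. An entry is deleted by one of its two nodes. Sinkhorn's algorithm is local, and so is Algorithm~\ref{alg} apart from the forest test.

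\begin{thm}[Limits of Local Screening]\label{thm:lower}
Consider a local procedure that never deletes an entry of $S$.
\begin{enumerate}
\item[(a)] For every even $k\ge2$, there is a KL instance with $N=2k+2$, $R=0$ and all masses $1/2$ in which an entry of reduced cost $1/(4k)$ survives $k-1$ rounds.
\item[(b)] For all $k,h\ge2$, there are balanced masses and a pattern of allowed entries on $N=2k(h+1)$ nodes such that, whatever the finite costs are, $k^2$ entries survive $h-2$ rounds.
\end{enumerate}
\end{thm}

By (a), the rate in Theorem~\ref{thm:rate} is optimal up to logarithms. By (b), local screening of balanced OT can need $\Omega(\sqrt N)$ rounds to reach $O(N)$ entries, even if the finite costs are noisy.

\section{CONCLUSION}

For the KL and $\ell_2$ penalties, the number of iterations needed to certify a zero is governed by the reduced cost of that entry, and depends only logarithmically on the dimension. Noise leaves few entries with small reduced cost. Together, these facts let Safe Screening turn a first-order iteration into an exact solver with near-linear work on square matrices. A sequential rule gives a comparable reduction for the TV penalty and balanced transport.

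\begin{thebibliography}{99}\small
\bibitem{Alaya} M.~Z. Alaya, M. B\'erar, G. Gasso, A. Rakotomamonjy. Screening Sinkhorn algorithm for regularized optimal transport. NeurIPS, 2019.
\bibitem{ALOW} Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
\bibitem{AO} Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. ITCS, 2017.
\bibitem{AOpack} Z. Allen-Zhu, L. Orecchia. Nearly linear-time packing and covering LP solvers. Math. Program., 2019.
\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NIPS, 2017.
\bibitem{AJJST} S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA, 2022.
\bibitem{Auricchio} G. Auricchio, F. Rinaldi, S. Salzo, G. Spisso. Transport less, solve faster: exploiting sparsity in algorithm design for unbalanced optimal transport. arXiv:2611.10268.
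\bibitem{BV} R. Beier, B. V\"ocking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
\bibitem{BSW} J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547.
\bibitem{Brunsch} T. Brunsch, K. Cornelissen, B. Manthey, H. R\"oglin, C. R\"osner. Smoothed analysis of the successive shortest path algorithm. SIAM J. Comput., 2015.
\bibitem{CPT} G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. Calc. Var. PDE, 2023.
\bibitem{Chapel} L. Chapel, R. Flamary, H. Wu, C. F\'evotte, G. Gasso. Unbalanced optimal transport through non-negative penalized linear regression. NeurIPS, 2021.
\bibitem{CKL} L. Chen, R. Kyng, Y.~P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
\bibitem{Chizat} L. Chizat, G. Peyr\'e, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. Math. Comp., 2018.
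\bibitem{CHR} A.~B. Christiansen, I. van der Hoog, E. Rotenberg. Local density and its distributed approximation. STACS, 2025.
\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS, 2013.
\bibitem{Ghaoui} L. El Ghaoui, V. Viallon, T. Rabbani. Safe feature elimination for the Lasso and sparse supervised learning problems. arXiv:1009.4219.
\bibitem{Keck} J.-B. Keck. deblais: a network simplex for exact optimal transport in linear memory. arXiv:2612.10976.
\bibitem{KS} V. Kolmogorov, A. Shioura. New algorithms for convex cost tension problem with application to computer vision. Discrete Optim., 2009.
\bibitem{Ndiaye} E. Ndiaye, O. Fercoq, A. Gramfort, J. Salmon. Gap safe screening rules for sparsity enforcing penalties. JMLR, 2017.
\bibitem{Orlin} J.~B. Orlin. A faster strongly polynomial minimum cost flow algorithm. Oper. Res., 1993.
\bibitem{Pham} K. Pham, K. Le, N. Ho, T. Pham, H. Bui. On unbalanced optimal transport: an analysis of Sinkhorn algorithm. ICML, 2020.
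\bibitem{SW} S. Sawlani, J. Wang. Near-optimal fully dynamic densest subgraph. STOC, 2020.
\bibitem{Schmitzer16} B. Schmitzer. A sparse multiscale algorithm for dense optimal transport. J. Math. Imaging Vis., 2016.
\bibitem{Schmitzer19} B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. SIAM J. Sci. Comput., 2019.
\bibitem{ST} D.~A. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
\bibitem{SFK} X. Su, Z. Fang, H. Kasai. Safe screening for unbalanced optimal transport. arXiv:2307.00247.
\bibitem{Tang} X. Tang et al. Accelerating Sinkhorn algorithm with sparse Newton iterations. arXiv:2401.12253.
\bibitem{Tibshirani} R. Tibshirani et al. Strong rules for discarding predictors in lasso-type problems. J. R. Stat. Soc. B, 2012.
\bibitem{Wice} A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
\end{thebibliography}

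\appendix
\section{PROOFS}

Throughout, $\hat t$ is an optimal plan and $\hat\mu=X\hat t$.

\subsection{Proof of Theorem~\ref{thm:box}}
\begin{proof}
Let $z=\theta(t)-\hth$. For $p=(u,v)$ we have $z_u+z_v=\hat s_p-s_p(\theta(t))$. Hence
\[
\hat t_p>0\ \Rightarrow\ z_u+z_v\le\eps,\qquad t_p>0\ \Rightarrow\ z_u+z_v\ge-\eps.
\]
Define the node sets $U(x)=\{v:z_v\ge x\}$ and $W(x)=\{v:z_v\le-x\}$. A positive entry of $\hat t$ with one end in $U(x)$ has its other end in $W(x-\eps)$. A positive entry of $t$ with one end in $W(x)$ has its other end in $U(x-\eps)$. Summing over these entries gives
\begin{equation}\label{eq:levels}
\hat\mu(U(x))\le\hat\mu(W(x-\eps)),\qquad\mu(W(x))\le\mu(U(x-\eps)).
\end{equation}

(a) Here $\hat\mu_v=e^{z_v}\mu_v$, so Eq.~(\ref{eq:levels}) gives
\[
e^x\mu(U(x))\le e^{\eps-x}\mu(W(x-\eps))\le e^{\eps-x}\mu(U(x-2\eps)).
\]
Apply this at $x=2\eps,4\eps,\dots,2k\eps$. Since $\sum_{j=1}^k(4j-1)\ge2k^2$, we obtain $\mu(U(2k\eps))\le Me^{-2k^2\eps}$ for all $k\ge0$.

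Fix $v$ with $|z_v|\ge\eps$, and let $k=\lfloor(|z_v|-\eps)/(2\eps)\rfloor$. Then $v$ lies in $U(2k\eps)$ or in $W(2k\eps+\eps)$. In both cases $\mu_v\le\mu(U(2k\eps))$. Thus $2k\eps\le\sqrt{2\eps\log(M/\mu_v)}$, while $|z_v|\le2k\eps+3\eps$.

(b) Here $\hat\mu_v=\mu_v+z_v$. For $x\ge\eps$ we have $\hat\mu\le\mu$ on $W(x-\eps)$, so Eq.~(\ref{eq:levels}) gives
\begin{equation}\label{eq:l2}
(1+x/B)\,\mu(U(x))\le\mu(U(x))+x|U(x)|\le\mu(U(x-2\eps)).
\end{equation}
Suppose that $d=\|z\|_\infty>r$, and note that $\eps\le r/24$. We claim that $d\le\mu(U(d-2\eps))$. If some $z_v=d$, this follows from Eq.~(\ref{eq:l2}). If some $z_v=-d$, then $d\le\hat\mu_v+d=\mu_v\le\mu(W(d))$, and it follows from Eq.~(\ref{eq:levels}).

Let $k=\lfloor d/(4\eps)\rfloor\ge r/(8\eps)$. Apply Eq.~(\ref{eq:l2}) at the points $x=d-2j\eps\ge r/2$ for $j=1,\dots,k$. Since $M\le NB$ and $\log(1+r/(2B))\ge r/(3B)$,
\[
d\le NB\exp\big(-r^2/(24\eps B)\big)\le r/2,
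\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
\begin{proof}
The function $G$ is strictly convex and coercive. For KL, this uses that every node lies on a tight entry, because $\hat\mu>0$. The plan $t^\eps_p=e^{-s_p(\theta^\eps)/\eps}$ on $E$ satisfies $\theta(t^\eps)=\theta^\eps$. Note that $\eps\le1$.

{\it Bounds on the solutions.} Let $(t,\theta,\epsilon)$ be either $(t^\eps,\theta^\eps,\eps)$ or $(\hat t,\hth,0)$, and let $\mu=Xt$. Every positive entry satisfies
\begin{equation}\label{eq:gibbs}
\epsilon\log t_p=\theta_u+\theta_v-c_p\le\theta_u+\theta_v+R.
\end{equation}
For $\ell_2$, a node $u$ with $\mu_u\ge1$ has an entry $t_p\ge1/N$. Eq.~(\ref{eq:gibbs}) then gives $-\log N\le2-\mu_u+R$. Hence all marginals lie in $[0,L]$, and $\|\hth\|_\infty\le L$.

For KL, let $t_p$ be the largest entry. Then $\theta_u,\theta_v\le-\log t_p$, so Eq.~(\ref{eq:gibbs}) gives $\log t_p\le R/2$. Thus all marginals are at most $Ne^{R/2}\le e^L$, and $\theta\ge-L\one$. Feasibility now gives $\hth\le2L\one$, so every node $u$ lies on an entry $p\in E$ of cost at most $4L$. If $\theta^\eps_u>0$, then $t^\eps_p\le y_ue^{-\theta^\eps_u}<1$. In that case $s_p(\theta^\eps)>0$, and $\theta_u^\eps\le5L$. Hence all marginals of both plans lie in $[e^{-6L},e^L]$.

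{\it Truncation.} Obtain $t'$ from $t^\eps$ by zeroing the entries below $\eps e^{-8L}$. Each marginal falls by at most $\eps e^{-7L}$, so $\|\theta(t')-\theta^\eps\|_\infty\le\eps$ for both penalties. Every $p\in E$ has $s_p(\theta^\eps)=-\eps\log t_p^\eps\ge-\eps L$. Every positive entry of $t'$ has $s_p(\theta^\eps)\le\eps(8L+\log(1/\eps))$. In the problem restricted to $E$, the pointwise gap of $t'$ is therefore at most
\[
\eps\big(8L+\log(1/\eps)+2\big)=O\Big(\frac{\log C}{C}\Big)\frac{r^2}{L^2}.
\]
For KL, apply Theorem~\ref{thm:box}(a), where $\log(M/\mu_v)\le9L$. For $\ell_2$, apply Theorem~\ref{thm:box}(b) with $B=L$ and radius $r/8$, where $\log(16NL/r)=O(L)$. For large $C$, both give $\|\theta(t')-\hth\|_\infty\le r/8$. Since $\eps\le r/8$, the first claim follows.

{\it Sinkhorn steps.} For KL, minimizing $G$ over the nodes on one side sets
\[
\theta_u\leftarrow\frac{\eps}{1+\eps}\Big(\log y_u-\log\sum_{v:(u,v)\in E}e^{(\theta_v-c_{uv})/\eps}\Big).
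\]
This map is $(1+\eps)^{-1}$-Lipschitz in the maximum norm, and $\|\theta^\eps\|_\infty\le5L$. Hence $O(\eps^{-1}\log(L/r))=O(L^4/r^2)$ steps come within $r/2$ of $\theta^\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:half}}
\begin{proof}
By Lemma~\ref{lem:bias}, $\theta^\eps\in Q$. Let $Q'=\{\theta:\|\theta-o\|_\infty\le10r\}$. If $\theta^k\in Q'$, then $x^k\in Q'$ and
\[
\|\theta^{k+1}-o\|_\infty\le(1-\tau)10r+2\tau r+8\tau r=10r.
\]
So all iterates and their averages lie in $Q'$. On $Q'$,
\begin{equation}\label{eq:curv}
w_v\le f_v''\le3w_v,\qquad|f_v'|\le12Lw_v.
\end{equation}
For KL this holds because $e^{20r}\le3$. For $\ell_2$ it holds because $|f_v'|\le\hat\mu_v+11r\le12L$. In particular, $\Delta(\theta):=G(\theta)-G(\theta^\eps)$ satisfies $\Delta(\theta)\ge\frac12\|\theta-\theta^\eps\|_w^2$ on $Q'$.

{\it Descent.} Write $x=x^k$, $g=\nabla G(x)$ and $d=z^k-z^{k+1}$. By Eq.~(\ref{eq:curv}), at each node $v$,
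\[
\sum_{p\in E,\ p\ni v}e^{-s_p(x)/\eps}=g_v-f_v'(x_v)\le|g_v|+12Lw_v.
\]
Use $e^a\le1+a+a^2$ for $|a|\le1$, together with $(b_u+b_v)^2\le2b_u^2+2b_v^2$. For $\|b\|_\infty\le\eps/2$ and $x+b\in Q'$, this gives
\begin{equation}\label{eq:upper}
G(x+b)\le G(x)+g^Tb+\frac3\eps\sum_v(|g_v|+12Lw_v)\,b_v^2.
\end{equation}
Clipping ensures that $g_vd_v\ge0$, $|d_v|\le4r$ and $w_v|d_v|\le\nu|g_v|$. Therefore
\[
\sum_v(|g_v|+12Lw_v)\,d_v^2\le(4r+12L\nu)\,g^Td=8r\,g^Td.
\]
Take $b=-2\tau d$ in Eq.~(\ref{eq:upper}), which is allowed because $8\tau r=\eps/12$. Then
\begin{equation}\label{eq:descent}
G(x)-G(\theta^{k+1})\ge\big(2\tau-96\tau^2r/\eps\big)\,g^Td=\tau\,g^Td.
\end{equation}

{\it Coupling.} Let $V_k=\|z^k-\theta^\eps\|_w^2/(2\nu)$. The point $z^{k+1}$ minimizes $g^Tz+\|z-z^k\|_w^2/(2\nu)$ over $Q$, so $g^T(z^{k+1}-\theta^\eps)\le V_k-V_{k+1}$. Also $x-z^k=\frac{1-\tau}\tau(\theta^k-x)$. Convexity and Eq.~(\ref{eq:descent}) give
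\begin{align*}
\Delta(x)&\le g^T(x-z^k)+g^Td+g^T(z^{k+1}-\theta^\eps)\\
&\le\frac{1-\tau}\tau\big(\Delta(\theta^k)-\Delta(x)\big)+\frac1\tau\big(\Delta(x)-\Delta(\theta^{k+1})\big)+V_k-V_{k+1}.
\end{align*}
The terms $\Delta(x)$ cancel, leaving
\[
\Delta(\theta^k)\le\frac{\Delta(\theta^k)-\Delta(\theta^{k+1})}\tau+V_k-V_{k+1}.
\]
Since $\theta^\eps\in Q$, we have $V_0\le\|\theta^0-\theta^\eps\|_w^2/(2\nu)\le\Delta(\theta^0)/\nu$. Summing over $k<K$ shows that the average iterate has $\Delta$ at most $(1/\tau+1/\nu)\Delta(\theta^0)/K\le\Delta(\theta^0)/2$.

{\it Number of epochs.} The first point $o-r\one$ is coordinatewise at most $\hth$, so it is feasible. It also lies within $3r$ of $\theta^\eps$. By Eq.~(\ref{eq:curv}), its value of $\Delta$ is at most $36rL\sum_vw_v+N^2$. The bounds of Section~\ref{app:bias} give $|\log w_v|=O(L)$. After $\lceil CL\rceil$ epochs we therefore have $\Delta\le r^2\min_vw_v/32$. The output is then within $r/4$ of $\theta^\eps$ in every coordinate, and within $r/2$ of $\hth$. Finally, $K=O(L^3/r)$.
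\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
The invariant $\|o-\hth\|_\infty\le r$ holds initially by Section~\ref{app:bias}, and Lemma~\ref{lem:half} preserves it. It implies $|s_p(o)-\hat s_p|\le2r$. Hence deleted entries are not tight, and surviving entries have $\hat s_p\le4r$.

An entry $p$ thus takes part only in calls to Shrink with $r\ge\max\{\hat s_p,\delta\}/4$. These calls use $O(L^4/\max\{\hat s_p,\delta\})$ iterations in total. Initialization costs $O(L^4nm)$, and the work on the nodes is $O(L^4N/\delta)$. This proves Eq.~(\ref{eq:work}).

If the algorithm reaches $r\le\delta/4$, then $E\subseteq\{p:\hat s_p\le\delta\}$. Under the last hypothesis, $E$ then equals both $S$ and the set of tight entries. The equations of the forest test have a unique solution, and $(\hat t,\hth)$ satisfies them. So the test succeeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

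The first lemma says that a small change of one row forces a nearly tight entry into the support. The second says that a small shift barely changes Gaussian probabilities.

\begin{lem}\label{lem:promote}
Let $p=(u,v)$, $x>\hat s_p$ and $\kappa\ge0$. Suppose that $c'$ agrees with $c$ outside row $u$, that $c'_p=c_p-\kappa-x$, and that $c'_q\ge c_q-\kappa$ for the other entries $q$ of row $u$. Then $p$ is positive in every optimal plan for $c'$.
\end{lem}
\begin{proof}
Suppose that $(t',\theta')$ is optimal for $c'$ and $t'_p=0$. Let $\mu'=Xt'$. For rows $i$ and columns $j$, define
\[
z_i=\theta'_i-\hth_i+\kappa\one_{\{i=u\}},\qquad z_j=\hth_j-\theta'_j.
\]
Eq.~(\ref{eq:kkt}) for the two problems gives $z_u-z_v\le\hat s_p-x<0$, and
\[
t'_{ij}>0\ \Rightarrow\ z_i\ge z_j,\qquad\quad\hat t_{ij}>0,\ i\ne u\ \Rightarrow\ z_i\le z_j.
\]
Each marginal is a strictly decreasing function of its dual variable. Hence $\mu'_j-\hat\mu_j$ has the sign of $z_j$, and $\mu'_i-\hat\mu_i$ has the sign of $-z_i$ for $i\ne u$. Also $z_u<0$ implies $\mu'_u>\hat\mu_u$.

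If $z_v>0$, let $A$ and $B$ be the rows and the columns with $z\ge z_v$. Then $u\notin A$ and $v\in B$, so
\[
\hat\mu(B)<\mu'(B)\le\mu'(A)\le\hat\mu(A)\le\hat\mu(B).
\]
Otherwise $z_u<0$. Let $A$ and $B$ be the rows and the columns with $z\le z_u$. Then $u\in A$, so
\[
\hat\mu(A)<\mu'(A)\le\mu'(B)\le\hat\mu(B)\le\hat\mu(A).
\]
Both cases are contradictory.
\end{proof}

\begin{lem}\label{lem:shift}
Let $g$ be a standard Gaussian vector. If $A+b\subseteq B$ and $a=\|b\|_2\in(0,1]$, then
\[
\Pr(g\in A)-\Pr(g\in B)\le(e^{a\chi}-1)\Pr(g\in B)+a/(nm).
\]
\end{lem}
\begin{proof}
Let $Y=b^Tg/a$. A change of variables gives $\Pr(g\in A)\le\Ex[\one_{\{g\in B\}}e^{aY-a^2/2}]$. Splitting at $Y=\chi$ bounds the left side of the claim by
\[
(e^{a\chi}-1)\Pr(g\in B)+\Ex\big[(e^{aY-a^2/2}-1)\one_{\{Y>\chi\}}\big].
\]
The last term equals $\Pr(\chi-a<Y\le\chi)$, which is at most $ae^{-(\chi-1)^2/2}=a/(nm)$.
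\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
{\it Models (G) and (P).} Fix $p=(u,v)$ and $x'>x$. Let $A$ and $B$ be the sets of noise vectors for which $\hat s_p\le x$ and $p\in S$, respectively. Then $B\subseteq A$.

In (G), lower $c_p$ by $x'$ and apply Lemma~\ref{lem:promote} with $\kappa=0$. In (P), add $(x'/\gamma)\zeta_v$ to $\xi_u$. This lowers $c_p$ by $x'/\gamma$, and lowers every other cost in its row by at most $\kappa=(1-\gamma)x'/\gamma$, so the lemma again applies. In both models, a fixed shift of length $x'/\sigma$ maps $A$ into $B$.

Apply Lemma~\ref{lem:shift}, let $x'\downarrow x$, and sum over $p$. With $a=x/\sigma\le1/\chi$,
\[
\Ex Z(x)\le(e^{a\chi}-1)\,\Ex|S|+a\le2a\chi N.
\]

{\it Model (B).} Fix all costs except $c_p$. By Lemma~\ref{lem:promote} with $\kappa=0$, two values of $c_p$ for which $p\notin S$ and $\hat s_p\le x$ differ by at most $x$. This event therefore has probability at most $\phi x$.

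{\it Model (Q).} Let $(\xi,\zeta)$ and $(\xi',\zeta')$ have reduced cost at most $x$. The crossed pairs have nonnegative reduced cost, so $\langle\xi-\xi',\zeta-\zeta'\rangle\ge-x$. Equivalently,
\[
\|\xi-\xi'\|_2^2+\|\zeta-\zeta'\|_2^2\le\|(\xi+\zeta)-(\xi'+\zeta')\|_2^2+2x.
\]
Cover $[0,2]^d$ by $O(x^{-d/2})$ cubes of side $\sqrt x$. Among such pairs with $\xi+\zeta$ in one cube, the sources lie in a ball of radius $O(\sqrt x)$, and so do the targets. Each ball contains $O(Jnx^{d/2})$ points. The total is $O(x^{-d/2}\cdot J^2n^2x^d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Theorem~\ref{thm:rate}, the returned set has at most $N+Z(\delta)$ entries. For $x_0\ge\delta$, grouping the reduced costs by powers of two gives
\begin{equation}\label{eq:dyadic}
\sum_p\frac1{\max\{\hat s_p,\delta\}}\le\frac N\delta+\frac{nm}{x_0}+2\sum_x\frac{Z(x)}x,
\end{equation}
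where $x$ runs over the numbers $x_0,x_0/2,\dots$ that are at least $\delta$. We now use Theorem~\ref{thm:count}.

(a) Take $\delta=\eta\sigma/(2\chi)$, so that $\Ex Z(\delta)\le\eta N$.

(b) Take $\delta=\eta\sigma/(4\chi N)$ and $x_0=\sigma/\chi$. With probability at least $1-\eta/2$ we have $Z(\delta)=0$, and then the algorithm returns the optimal plan. The last sum in Eq.~(\ref{eq:dyadic}) has expectation $O(\chi N\sigma^{-1}\log(N/\eta))$. By Markov's inequality, it is $\Ot(N/(\eta\sigma))$ with probability at least $1-\eta/2$. The other terms in Eqs.~(\ref{eq:work}) and~(\ref{eq:dyadic}) are $\Ot(N^2/(\eta\sigma))$.

(c) Take $\delta=N/(\phi nm)$ and $x_0=1$. Then $\Ex Z(\delta)\le N$, and $\Ex Z(x)/x\le\phi nm$ for each $x$.

(d) Take $\delta=n^{-2/d}$ and $x_0=1$. Then $Z(\delta)=O(J^2n)$. Since $d\ge2$, both $N/\delta$ and each $Z(x)/x$ are $O(J^2n^2)$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:seq} and Theorem~\ref{thm:ot}}
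\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $F_k$ be the set of feasible points within $k\delta$ of $\theta^0$. Suppose that $\theta^k$ is optimal on $F_k$, and let $\theta'$ be optimal on $F_{k+1}$. Put $d=\theta'-\theta^k$, and obtain $\bar d$ by clipping each coordinate of $d$ to $[-\delta,\delta]$.

Clipping is odd, nondecreasing and $1$-Lipschitz, so $\bar d_u+\bar d_v$ lies between $0$ and $d_u+d_v$. The slacks of $\theta^k+\bar d$ and $\theta'-\bar d$ therefore lie between those of $\theta^k$ and $\theta'$, and both points are feasible. In each coordinate, these two points lie between $\theta^k$ and $\theta'$ and have the same sum as they do. Convexity of each $f_v$ gives
\[
D(\theta^k+\bar d)+D(\theta'-\bar d)\ge D(\theta^k)+D(\theta').
\]
Moreover, $\theta'-\bar d\in F_k$. Indeed, its $v$-th coordinate equals $\theta^k_v$ if $|d_v|\le\delta$, and lies in $[\theta^k_v,\theta^0_v+k\delta]$ if $d_v>\delta$. The case $d_v<-\delta$ is symmetric. Hence $D(\theta^k+\bar d)\ge D(\theta')$.

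Constraints outside $E_k$ hold automatically within distance $\delta$ of $\theta^k$. So the region in Eq.~(\ref{eq:seq}) is contained in $F_{k+1}$, and it contains $\theta^k+\bar d$. Thus $\theta^{k+1}$ is optimal on $F_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
(a) Fix $\theta$, let $\pi_p=\Pr(s_p(\theta)<0)$, and let $Y$ count the entries with $0\le s_p(\theta)\le4\delta$. Lemma~\ref{lem:shift} with $a=4\delta/\sigma=1/(2\chi)$ gives $\Pr(0\le s_p(\theta)\le4\delta)\le\pi_p+1/(nm)$. By independence,
\[
\Ex\big[\one_{\{\theta\text{ feasible}\}}2^Y\big]=\prod_p\big(1-\pi_p+\Pr(0\le s_p(\theta)\le4\delta)\big)\le e.
\]
So the probability that $\theta$ is feasible and $Y\ge k$ is at most $e2^{-k}$.

Rounding any feasible $\theta\in[-H,H]^N$ down to multiples of $\delta$ preserves feasibility and raises each slack by at most $2\delta$. There are at most $(2H/\delta+2)^N$ rounded points, and a union bound proves (a).

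(b) Let $H_0=1+\sigma\sqrt{6\log N}$. With probability at least $1-2/N$, all costs lie in $[-H_0,H_0]$ and (a) holds with $H=5H_0$. This event does not involve the masses.

For TV, $D(\theta)=y^T\theta$ on the domain $[-1,1]^N$. If the value is finite, then $\theta^0=-\one$ is feasible and lies within $2$ of an optimum.

For OT, take $\theta^0=-H_0\one$. Given any dual optimum, reset each row variable to $\min_v(c_{uv}-\theta_v)$. The row variables now differ by at most $2H_0$. An opposite shift of the two sides places them in $[-H_0,H_0]$. Resetting the column variables in the same way places those in $[-2H_0,2H_0]$. These steps preserve optimality, so an optimum lies within $3H_0$ of $\theta^0$.

By Lemma~\ref{lem:seq}, $k=\lceil3H_0/\delta\rceil$ rounds suffice in both cases. All iterates lie in $[-H,H]^N$, so (a) bounds every $E_j$. Every optimal plan is supported on $E_k$, and one more sparse problem produces such a plan. Each subproblem is an uncapacitated minimum-cost flow problem, or its dual, with $O(N)$ nodes and $A=\Ot(N)$ arcs. Orlin's algorithm \cite{Orlin} solves it in $O(N\log N\,(A+N\log N))$ operations.
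\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
After $j$ rounds, the state of a node depends only on the data within distance $j$. Entries not listed below have infinite cost.

(a) Take a cycle with $k$ rows and $k$ columns, and a separate entry $(u',v')$, all of cost zero. Join a row $u$ of the cycle to $v'$ by an entry $p$ of cost $1/(4k)$. With all masses $1/2$, we have $\hth=0$ and $\hat s_p=1/(4k)$.

Now double the mass of the row opposite $u$, which is at distance $k$. Let $x=\frac12\log(1+1/k)$. Without $p$, the dual optimum is $x$ on the rows of the cycle, $-x$ on its columns, and zero on $u'$ and $v'$. To verify Eq.~(\ref{eq:kkt}), start at the heavy row and place the amounts
\[
1,\ \tfrac1k,\ 1-\tfrac1k,\ \tfrac2k,\ \dots,\ \tfrac12+\tfrac1k,\ \tfrac12
\]
along each half of the cycle, in units of $e^{-x}/2$. Since $x>1/(4k)$, this dual vector violates the constraint of $p$. Hence $p\in S$ in the modified instance. The nodes $u$ and $v'$ cannot distinguish the two instances in $k-1$ rounds.

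(b) Take a complete $k\times k$ block, and attach a private path of $h$ entries to each of its $2k$ nodes. Give each node a mass equal to its degree within its path. Placing one unit on every path entry is feasible, and each path is balanced.

Fix a block entry $(u,v)$. Add $1/2$ to the mass of the farthest row on the path of $u$, and to that of the farthest column on the path of $v$. Alternately adding and subtracting $1/2$ along the route between these two nodes gives a feasible plan.

A path attached to a block row can only export mass, and a path attached to a block column can only import it. So every feasible plan of the modified instance has $t_{uv}=1/2$. The changed masses are at distance at least $h-1$ from $u$ and $v$. Hence $(u,v)$ survives $h-2$ rounds in the original instance.
\end{proof}

\section{Discussion and Perspectives}

\subsection{Large-scale Problems and Sparsity}
Theorem~\ref{thm:box} is independent of the solver, and its box can be intersected with the regions of \cite{SFK}. Once Theorem~\ref{thm:main}(a) has been applied, any sparse solver can replace the remaining iterations. As usual in smoothed analysis, the plan obtained in the random models is exactly optimal for the instance with its noise.

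\subsection{Limitations}
The results are theoretical. We report no experiments, and neither the constants nor the factor $L^4$ have been optimized. The polylogarithmic round counts require $\sigma$ to be at least inverse polylogarithmic and, for KL, the mass ratios to be at most quasi-polynomial. We claim no gain in sequential time over high-accuracy flow algorithms \cite{CKL,Wice}. The gains are in the number of rounds, and in exact termination of a plain first-order method. Theorem~\ref{thm:main}(b) is near-linear in the size of the matrix only when $n$ and $m$ are comparable. Finally, Theorem~\ref{thm:lower} covers only local procedures, and it does not show that the dependence on $\sigma$ is optimal.

\end{document}
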